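# Online Traveling Salesman Problems with Real-Time Rejection: The Worst-Case Ratio of Every Graph up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Traveling Salesman Problem (TSP) with rejection, a server pays its completion time plus a penalty for each request that it turns down. In the real-time version, every request must be accepted or rejected when it is released. The best competitive ratio of this version is known to be constant on the line and unbounded on general metric spaces.

We determine, for every finite connected undirected graph $G$ and up to a universal constant factor, the best competitive ratio under the worst choice of edge lengths. It is $\Theta(\kappa(G))$, where $\kappa(G)$ is the least $L$ for which an explicit series-parallel graph $X^L_{L^2}$ is not a minor of $G$. The upper bound is achieved by a deterministic algorithm that knows the network but not the number of requests; its running time is not restricted. The lower bound holds for randomized algorithms. The same family of minors determines, up to constant factors, the trade-off between the multipliers of the offline completion time and of the offline penalties.

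As consequences, the worst ratio is $\Theta(\sqrt{k})$ over graphs of pathwidth at most $k$, and $\Theta(k)$ over $k$-outerplanar graphs.

## 1 Introduction

A dispatcher who may decline customers has two decisions to make: whom to serve, and by which route. Jaillet and Lu [11] modeled both by adding penalties to the online TSP. They treated in turn the half-line, the line and general metric spaces.

When the dispatcher may postpone its answers, a competitive ratio of 2 is achievable on general metric spaces [12]. Customers, however, usually expect an immediate answer, and then the underlying space matters. The ratio is at most 3 on the line, but no constant is achievable in general [12].

This raises the question of which feature of a road network makes immediate answers expensive, and by how much. We answer it for every undirected network topology, taking the worst case over edge lengths.

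### 1.1 Context and Definitions

Graphs are finite, simple, undirected and connected, with at least one edge. A *network on $G$* is obtained by giving positive lengths to the edges and choosing an origin $o$. We regard it as a metric space $\mathcal M$, containing all points of all edges, with the shortest-path distance $d$. We write $B(z,g)$ for a closed ball and $|P|$ for length.

> **The Real-Time TSP with Rejection**
>
> **Instance:** A network and a finite sequence of requests $(l_i,r_i,p_i)$, with locations $l_i\in\mathcal M$, nondecreasing release dates $r_i\ge0$ and penalties $p_i\ge0$. A server of speed at most 1 starts at $o$ at time 0. It visits each accepted request no earlier than its release date and returns to $o$. The time at which it finishes is the makespan.
>
> **Offline version:** All requests are known at time 0.
>
> **Online version:** The network is known, but the number of requests is not. Request $i$ is revealed at time $r_i$ and must be irrevocably accepted or rejected at that time.
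>
> **Objective:** Minimize the makespan plus the penalties of the rejected requests.

An online algorithm is *$(\alpha,\beta)$-competitive* if its expected cost is at most $\alpha T^*+\beta P^*$, for every instance fixed in advance and every offline solution with makespan $T^*$ and total penalty $P^*$. It is *$c$-competitive* if it is $(c,c)$-competitive. Let $c_{\rm det}(G)$ be the infimum of the numbers $c$ such that every network on $G$ admits a deterministic $c$-competitive algorithm. Define $c_{\rm rand}(G)$ likewise for randomized algorithms.

Our results involve the following graphs, each with two terminals.

> **The graphs $X^L_j$** (for integers $L\ge1$ and $j$)
>
> If $j\le0$, then $X_j^L$ is a single edge between the terminals.
>
> If $j\ge1$, take terminals $a,b$ and a *middle vertex* $m$. Place a *main copy* of $X^L_{j-1}$ between $a$ and $m$, another between $m$ and $b$, and a *side copy* of $X^L_{j-L}$ between $a$ and $b$.

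Define
$$t_L(G)=\max\{j\ge0: X^L_j\text{ is a minor of }G\},\qquad \kappa(G)=\min\{L\ge1:t_L(G)<L^2\}.$$

### 1.2 Our Contributions

Our main result (Theorem 3) is that, for a universal constant $C$ and every graph $G$,
$$\kappa(G)/6\le c_{\rm rand}(G)\le c_{\rm det}(G)\le C\kappa(G).$$

It follows from two bounds that hold for every $L$. Every network on $G$ admits a deterministic $\big(O(1+t_L(G)/L),\,O(L)\big)$-competitive algorithm (Theorem 2). Conversely, a guarantee with $\beta\le L/2$ on all these networks requires $\alpha\ge t_L(G)/(8L)$ (Theorem 1). Thus the trade-off between $\alpha$ and $\beta$ is determined up to a constant factor in each coordinate.

We deduce that the worst ratio is $\Theta(\sqrt{\log N})$ over graphs with at most $N$ vertices, $\Theta(\sqrt k)$ over graphs of pathwidth at most $k$, and $\Theta(k)$ over $k$-outerplanar graphs. Both parameters of $X^L_j$ are needed: the diamond-like graphs $X^1_j$ alone do not determine the ratio.

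Our constants are very large, and we make no claim about running time.

### 1.3 Literature Review

The online TSP with release dates is due to Ausiello et al. [2]. Penalties were studied by Ausiello, Bonifaci and Laura [1] and by Jaillet and Lu [11].

The closest work is the sequel by Jaillet and Lu [12]. For the real-time version, they obtain the optimal deterministic ratio 2.5 on the half-line, and the bounds 2.64 and 3 on the line. On general metric spaces with $n$ requests, they prove a lower bound of $\Omega(\sqrt{\log n})$ and match it when $n$ is known. MacRury, Miyake and Toriello [16] obtain a constant ratio for independent stochastic requests.

Elmachtoub and Levi [6, 7] study immediate customer selection for general production costs, and obtain constant ratios for submodular costs. Tour length in a tree is submodular, so random tree embeddings give bounds proportional to their distortion. Such embeddings are known for bounded pathwidth [15], and with distortion polynomial in $k$ for $k$-outerplanar graphs [4]. This approach cannot give our $O(\sqrt k)$ bound, because diamond graphs of pathwidth $O(k)$ require distortion $\Omega(k)$ [8]. For the related online Steiner tree problem, diamond graphs force a logarithmic ratio [10], while outerplanar graphs allow a constant one [17].

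We use several earlier ideas. The lower bound adapts the recursive constructions of [10, 12]. Balancing many cheap errors against a few expensive ones is familiar from one-sided mistake bounds [9]. Measuring part of a graph by its largest rooted series-parallel minor also appears in Chudnovsky et al. [5]. Our acceptance probabilities are in the style of Meyerson [18], and we remove the randomness with Bird's cost allocation [3]. The analysis counts locations and scales in the manner of Jones [13], and uses a shortcutting argument as in [14].

**Outline:** Section 2 proves the lower bound. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 treats special classes of graphs, and Section 6 concludes.

## 2 Lower Bound on Competitive Ratios

**Theorem 1.** *Let $t=t_L(G)$ and $\beta\le L$. If every network on $G$ admits a randomized $(\alpha,\beta)$-competitive algorithm, then $\alpha\ge t(L-\beta)/(4L^2)$.*

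*Proof.* First let $G=X^L_t$, with the origin at a terminal. Give the whole graph *span* 1. Within a copy of span $\lambda$, give the main copies span $\lambda/2$ and the side copy span $\lambda$. The length of an edge is its span.

The adversary maintains a series of active copies of total span 1, initially the whole graph. While some active copy has positive index, it takes one, of span $\lambda$, and releases a request of penalty $\lambda/L$ at its middle vertex. With probability $1/L$, independently of everything else, this request is then *abandoned* and the copy is replaced by its side copy. Otherwise the copy is replaced by its two main copies. Release dates are distinct and at most $\zeta$. Let $Y$ be the sum of $\lambda$ over all steps.

Consider the sum of $\text{span}\times\max\{\text{index},0\}$ over the active copies. It falls from $t$ to 0, and a step lowers it by at most $2\lambda$ in expectation. Hence $\mathbb EY\ge t/2$.

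The final active edges form a path of length 1 through all requests that were not abandoned. This gives an offline solution with $T^*\le2+\zeta$ and $\mathbb EP^*=\mathbb EY/L^2$.

The open balls of radius $\lambda/2$ around the abandoned requests are disjoint and avoid $o$. A tour that visits such a request spends at least $\lambda$ in its ball. The online algorithm decides before the coin is tossed, so either decision costs at least $\lambda/L$ in expectation. Therefore
$$\mathbb EY/L\le(2+\zeta)\alpha+\beta\,\mathbb EY/L^2 .$$
Letting $\zeta\to0$ gives the result.

For a general $G$, fix an $X^L_t$ minor. Give length $\zeta$ to the edges inside its branch sets, the above lengths to the edges representing those of $X^L_t$, and length 2 to all other edges. Place the origin and the requests at fixed representatives of the branch sets. Their distances are at least those in $X_t^L$ and converge to them as $\zeta\to0$, so the same argument applies. ∎

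## 3 An Online Algorithm for an Arbitrary Graph

Fix a network on $G$ and an integer $L\ge1$. Write $t=t_L(G)$ and $X_j=X^L_j$. We use the constants
$$K=10^5,\qquad \eta=10^{-7},\qquad \varepsilon=10^{-10}.$$
Powers of two may have negative exponents.

### 3.1 Removing Release Dates and Randomness

Let $\mathrm{TSP}(S)$ be the length of a shortest closed walk through $o$ and the requests in $S$. Let $p(\bar S)$ be the total penalty of the other requests. A *selection rule* sees locations and penalties one at a time, irrevocably accepts a set $A$, and pays $\mathrm{TSP}(A)+p(\bar A)$.

**Lemma 1.** *Suppose a randomized selection rule has expected cost at most $\alpha\,\mathrm{TSP}(S)+\beta\,p(\bar S)$ for every sequence and every $S$. Then there is a deterministic $(4\alpha+6,4\beta+5)$-competitive real-time algorithm.*

*Proof.* First accept exactly those requests that the rule accepts with probability at least $1/2$, and call this set $A'$. This is a deterministic selection rule, and $p(\bar A')\le2\,\mathbb E\,p(\bar A)$.

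Root a minimum spanning tree of $A'\cup\{o\}$ at $o$, and let $b_i$ be the length of the edge from $i$ to its parent. For $S\subseteq A'$, replacing the parent edges of $S$ by a spanning tree of $S\cup\{o\}$ preserves connectivity. Hence $\sum_{i\in S}b_i\le\mathrm{TSP}(S)$, and
$$\mathbb E\,\mathrm{TSP}(A)\ge\tfrac12\sum_{i\in A'}b_i\ge\tfrac14\mathrm{TSP}(A').$$
So the cost grows by a factor of at most 4.

Next, put request $i$ in class $j$ if $2^j\le r_i<2^{j+1}$. Reject it outright if the penalties released so far in its class, including its own, total less than $2^j$. Pass all other requests, including those with $r_i=0$, to the deterministic rule. After each acceptance, return to $o$ and start a shortest tour through all accepted requests.

An offline solution rejects every class with $2^j>T^*$. Thus the outright rejections cost at most $2T^*+P^*$, and every accepted request has release date at most $2(T^*+P^*)$. The makespan is at most twice the last accepted release date plus $\mathrm{TSP}(A')$. Adding these bounds proves the lemma. ∎

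### 3.2 Models and Links

A *model* of $X_j$ in $\mathcal M$ consists of disjoint connected *branch sets*, one per vertex, and a path for each edge joining the corresponding branch sets. The interiors of the paths avoid each other and all branch sets. All these sets are finite unions of points and closed segments of edges. The branch sets of the terminals are the *lower* and *upper roots*. The union of all paths and all other branch sets is the *body*.

**Lemma 2.** *If $\mathcal M$ contains a model of $X_j$, then $j\le t+L$.*

*Proof.* Suppose $j>L$. By induction, $X_j$ is obtained from $X_{j-L}$ by replacing each edge with some $X_i$, $i\ge1$. Each vertex of $X_{j-L}$ therefore has degree at least 4 in $X_j$, so its branch set contains a vertex of $G$. It follows that $X_{j-L}$ is a minor of $G$. ∎

A *link* is a pair $\sigma=(x,y)$ of distinct points. Its *length* is $\lambda=d(x,y)$, and its *height function* is
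$$h(z)=\tfrac12\big(\lambda+d(x,z)-d(y,z)\big).$$
This function is 1-Lipschitz, with $h(x)=0$ and $h(y)=\lambda$.

A model *crosses* $[h_1,h_2]$ if its body has heights in $[h_1,h_2]$, its lower root has heights at most $h_2$, and its upper root has heights at least $h_1$. Two operations preserve this property.

- A path of heights less than $h_1$ that meets the lower root can be added to that root. The symmetric statement holds for the upper root.
- The index can be lowered: delete the side copy and merge one main copy into the adjacent root.

Let $\tau(\sigma)$ be the largest $j\ge0$ such that $B(x,5\lambda)$ contains a model of $X_j$ crossing $[\lambda/20,19\lambda/20]$, with $x$ in its lower root and $y$ in its upper root. A shortest path from $x$ to $y$ shows that $j=0$ qualifies.

Each link carries a *chain* of points, initially $\{x,y\}$. A new point $w$ *fits* the link if $h(w)\in[\lambda/10,9\lambda/10]$ and
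$$d(w,z)\le2|h(w)-h(z)|\quad\text{for every chain point }z. \tag{1}$$
Only points that fit will be inserted. Hence a chain can always be traversed, in order of height, within length $2\lambda$.

For a point $w$ that fits, we define the following quantities from the chain as it is just before $w$ is inserted.

- The *neighbors* of $w$ are the chain points immediately below and above it in height. Their height difference is $\mathrm{gap}(w)$. The smaller of their height distances to $w$ is $\mathrm{side}(w)$.
- The *lower anchor* is the highest chain point of height at most $h(w)-K\,\mathrm{gap}(w)$, or $x$ if there is none. The *upper anchor* is defined symmetrically. Their height difference is $D(w)$, so $D(w)\ge \mathrm{gap}(w)$.

For a power of two $\rho$, a *$\rho$-bypass* of $w$ is a model of $X_{\tau(\sigma)-L+1}$ that crosses $[h(w)-\rho,h(w)+\rho]$ and has two further properties.

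- **(B1)** It lies in $B(w,10D(w))\setminus B(w,10\rho)$.
- **(B2)** Its lower root contains a chain point of height at most $h(w)-2\rho$, which is joined to $x$ by a path in $B(x,5\lambda)\cap\{h<h(w)-\rho\}$. Its upper root contains a chain point of height at least $h(w)+2\rho$, which is joined to $y$ by a path in $B(x,5\lambda)\cap\{h>h(w)+\rho\}$.

If $w$ has no bypass, set $\theta(w)=0$. Otherwise let $\rho(w)$ be the largest $\rho$ for which it has one, and set $\theta(w)=\min\{\mathrm{side}(w),\rho(w)\}$.

### 3.3 The Selection Rule

Inserting a point into a chain adds nothing to our bound on the tour length. However, a point far from the offline route may prevent later points from fitting. We therefore charge a small price wherever a bypass shows that the offline route could run elsewhere and still pass through a large minor.

To *offer a request the price $\pi$* means to accept it with probability $\min\{1,p_i/\pi\}$, and with probability 1 if $\pi=0$. The absolute constant $q\in(0,1)$ below is fixed in the proof of Theorem 2. We call the rule CLI, for "Connect, Link, Insert".

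> **Algorithm CLI**
>
> 0. Initially the set of accepted locations is $A=\{o\}$, and there are no links. Treat each request, at location $w$, as follows. If it is accepted, add $w$ to $A$ afterwards.
> 1. If $w\in A$, accept.
> 2. Otherwise, if $w$ fits some link, take the oldest such link and offer the price $\theta(w)/L$. On acceptance, insert $w$ into its chain.
> 3. Otherwise, let $y$ be a nearest point of $A$ and offer the price $d(w,y)$. On acceptance, call $(w,y)$ a *connection*, and make it a link with probability $q$.

Let $F$ be the total length of the connections and $\Lambda$ the total length of the links. Let $\Psi$ be the sum of $\theta(w)$ over all inserted points.

## 4 Competitive Analysis

In the lemmas below, all constants hidden in $O(\cdot)$ are absolute and independent of $q$.

### 4.1 The Prices Charged by One Link

**Lemma 3.** *The points inserted into a link of length $\lambda$ satisfy $\sum_w\theta(w)=O(L\lambda)$. Consequently $\Psi=O(L\Lambda)$.*

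*Proof.* Consider only points with $\theta(w)>0$, and write $\tau=\tau(\sigma)$. Let $I(w)$ be the open interval of length $\varepsilon\theta(w)$ that starts at $h(w)$ and extends towards the nearer neighbor. Put
$$J(w)=[h(w)-\theta(w)/4,\ h(w)+\theta(w)/4],\qquad H(w)=[h(w)-20D(w),\ h(w)+20D(w)].$$

*Step 1: classes and orders.* A *final gap* is an interval between consecutive heights of the final chain. A final gap $Z$ is *wide for $w$* if $2|Z|>\mathrm{dist}(h(w),Z)+\theta(w)$. Assign $w$ to a shortest final gap that is wide for it, or to $Z=[0,\lambda]$ if there is none.

Fix $Z$, and call the points assigned to it *members*. Each member has $\theta(w)<2|Z|$, and no final gap shorter than $Z$ is wide for it. The intervals $I(w)$ of all members lie in an interval of length $6|Z|$. Since $\sum|Z|\le2\lambda$, it suffices to bound the sum over members by $O(L|Z|)$.

Every member has *order* at least 0. A member $w$ has order at least $j+1$ if there are two members $w',w''$ of order at least $j$ such that $H(w')$ and $H(w'')$ are disjoint subsets of $J(w)$. Orders are finite, since this implies $\theta(w')\le D(w')<\theta(w)$.

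*Step 2: each order contributes $O(|Z|)$.* Fix an order and a height $\xi$. List the members $w_1,\dots,w_m$ of that order with $\xi\in I(w_i)$, by time of insertion. Write $\theta_i=\theta(w_i)$.

The gap into which $w_{i+1}$ is inserted contains $\xi$, so $\mathrm{gap}(w_{i+1})\le\mathrm{side}(w_i)$. Also,
$$\mathrm{side}(w_{i+1})\le|h(w_{i+1})-h(w_i)|\le\varepsilon\theta_i+\varepsilon\,\mathrm{side}(w_{i+1}).$$
Hence $\theta_{i+1}$ and $\mathrm{gap}(w_{i+2})$ are both at most $2\varepsilon\theta_i$. The neighbors of $w_{i+2}$ lie on opposite sides of $w_{i+4}$, at height distance at least $\theta_{i+2}/2\ge K\,\mathrm{gap}(w_{i+4})$. Thus $D(w_{i+4})\le\mathrm{gap}(w_{i+2})\le2\varepsilon\theta_i$.

If $m\ge5$, it follows that all of $H(w_m)$ is within $41(2\varepsilon)^{m-5}|I(w_1)|$ of $\xi$. In particular, $H(w_m)\subseteq J(w_1)$.

For a member $w$ of the fixed order, the intervals $H(w')\subseteq J(w)$ of members of the same order intersect pairwise. So they have a common point $\xi_w$, and the preceding bound applies to $|\xi-\xi_{w_1}|$.

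Let $\Sigma$ be the sum of $|I(w)|$ over members of this order. For $n\ge6$, the heights $\xi$ with $m\ge n$ have measure at most $82(2\varepsilon)^{n-5}\Sigma$. Integrating $m$ gives $\Sigma\le30|Z|+\Sigma/2$. So this order contributes $\Sigma/\varepsilon\le60|Z|/\varepsilon$.

*Step 3: no order exceeds $L$.* Otherwise there is a member $w^*$ of order at least $L$ with $|H(w^*)|<|Z|$. No final gap inside $H(w^*)$ is wide for any member.

For each such gap, fix a shortest path between its two chain points. Let $\Pi(u,v)$ be the union of these paths from the chain point $u$ to the chain point $v$.

Let $w$ be a member, with $\rho=\rho(w)$. Suppose a final gap $Z'\subseteq H(w^*)$ lies at distance $e$ below $h(w)$. Then $|Z'|\le(e+\rho)/2$. Its path has length at most $2|Z'|$, so it rises at most $|Z'|/2$ above $Z'$. Its heights are therefore at most $h(w)-(3e-\rho)/4$. This gives two facts.

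- **(i)** If $e\ge2\rho$, the path lies in $\{h<h(w)-\rho\}$.
- **(ii)** If $e<2\rho$, the path lies in $B(w,7\rho)\cap\{h\le h(w)+\rho\}$, by (1).

Symmetric statements hold above $w$. By (1), the path of a final gap inside $J(w)$ lies in $B(w,\rho/2)$.

For each member $w$, fix a $\rho(w)$-bypass, and let $u_w,v_w$ be its chain points in (B2). We prove the following by induction on $j\le L$.

> If $w$ has order at least $j$ and $H(w)\subseteq H(w^*)$, then $B(w,20D(w))$ contains a model of $X_{\tau-L+1+j}$ that crosses $[h(w)-\rho(w),h(w)+\rho(w)]$ and has $u_w,v_w$ in its lower and upper roots.

Write $n=\tau-L+1+j$ and $\rho=\rho(w)$. If $j=0$ or $n\le0$, the bypass itself suffices.

Otherwise, take $w',w''$ from the definition of order, with $H(w')$ below $H(w'')$. Induction gives models $N',N''$ of $X_{n-1}$. Their heights lie in $H(w')$ and $H(w'')$, so they are disjoint. Both lie in $B(w,\rho)$. Since $n-L\le\tau-L+1$, we can lower the bypass of $w$ to a model $N$ of $X_{n-L}$, which avoids $B(w,10\rho)$. Put
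$$\Pi_1=\Pi(u_w,u_{w'}),\qquad \Pi_2=\Pi(v_{w'},u_{w''}),\qquad \Pi_3=\Pi(v_{w''},v_w).$$

Apply (i) to $w'$ and $w''$. The sets $\Pi_1,\Pi_2,\Pi_3$ lie respectively strictly below, between and above the intervals crossed by $N'$ and $N''$. Now apply (i) and (ii) to $w$. The set $\Pi_1$ avoids the body and upper root of $N$, and has heights at most $h(w)+\rho$. The symmetric statement holds for $\Pi_3$, and $\Pi_2\subseteq B(w,\rho/2)$.

We can therefore form three branch sets:

- the lower roots of $N$ and $N'$, together with $\Pi_1$;
- the upper root of $N'$ and the lower root of $N''$, together with $\Pi_2$;
- the upper roots of $N''$ and $N$, together with $\Pi_3$.

This is a model of $X_n$ crossing the required interval. It lies in $B(w,20D(w))$ by (1) and (B1). The induction is complete.

Take $w=w^*$ and $j=L$, and add the two paths of (B2) to the roots. We obtain a model of $X_{\tau+1}$ in $B(x,5\lambda)$ whose roots contain $x$ and $y$. By (B2), $2\rho(w^*)\le\min\{h(w^*),\lambda-h(w^*)\}$, so the model crosses $[\lambda/20,19\lambda/20]$. This contradicts the definition of $\tau$. ∎

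### 4.2 Decomposing the Offline Tour

Fix the request sequence, a set $S$ of requests, and a shortest closed walk $\Gamma$ through $o$ and $S$. Let $T=\mathrm{TSP}(S)$. Until Section 4.5, assume $T>0$.

A request is *stray* if its location is not on $\Gamma$. Let $F_{\rm st}$ and $\Psi_{\rm st}$ be the contributions of stray requests to $F$ and $\Psi$. Let $R=\max_{z\in\Gamma}d(o,z)$. Let $g_0$ be $10^{-5}$ times the smallest positive distance among $o$ and the request locations, and put $\delta_0=\varepsilon g_0$.

A simple path is *straight* if each of its subpaths has length at most $1+\varepsilon$ times the distance between its ends.

**Lemma 4.** *There are finitely many disjoint straight paths $Q$, called pieces, with sizes $\delta(Q)\le3R$, such that:*

*(a) $\delta(Q)/20\le|Q|\le\delta(Q)$, and $\sum_Q\delta(Q)=O(T)$;*

*(b) distinct pieces $Q,Q'$ are at distance at least $\frac12\min\{\delta(Q),\delta(Q')\}$;*

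*(c) for $\delta_0\le\delta\le3R$, every point of $\Gamma$ is within $\delta$ of a piece of size at least $\delta$.*

*Proof.* The *chord* of a subwalk is the distance between its ends. Its *radius* is the largest distance from one of its points to the nearer end. The chord is at most twice the radius.

Starting from $\Gamma$, recursively split each subwalk of radius at least $\delta_0/20$ at a point attaining the radius. Both parts have chord at least the radius of their parent, so the process ends.

We now build a set $\Omega$, initially $\Gamma$. Working upwards, give each unsplit subwalk itself as its route, and give each split subwalk the concatenation of the routes of its parts. Whenever a route is longer than $1+\varepsilon/2$ times the chord, replace it by a shortest path and add that path to $\Omega$. Each replacement saves at least $\varepsilon/2$ times the added length, and the total saving is at most $T$. Thus $|\Omega|\le(1+2/\varepsilon)T$.

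For each subwalk, choose a path $P$ between its ends that minimizes $|P|+\varepsilon|P\setminus\Omega|$. Minimality makes $P$ straight. Comparing $P$ with the route shows that $|P\setminus\Omega|$ is at most half the chord. Hence $|P\cap\Omega|$ is at least half the chord.

Given $z\in\Gamma$ and $\delta\in[\delta_0,3R]$, descend through subwalks containing $z$ until the radius is first less than $\delta/20$. The chord is then between $\delta/20$ and $\delta/10$. The corresponding path $P(z,\delta)$ lies in $B(z,\delta/2)$ and shares length at least $\delta/40$ with $\Omega$.

Take $P(o,3R)$ as the first piece, with size $3R$. Then repeatedly take a point $z\in\Gamma$ farthest from the existing pieces, at distance $\delta$. Add $P(z,\delta)$ with size $\delta$ if $\delta\ge\delta_0$, and stop otherwise.

Sizes do not increase, which gives (b) and (c). The pieces are disjoint, so $\sum\delta(Q)\le40|\Omega|$. This proves termination and (a). ∎

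The pieces do not depend on the random choices of CLI.

For $z$ on a piece $Q$, let $\mathrm{rank}(z,g)$ be the largest $j\ge0$ such that $Q\cup B(z,g)$ contains a model of $X_j$ with body in $B(z,g)$ and with the ends of $Q$ in different roots. Put $\mathrm{level}(z,g)=\lfloor\mathrm{rank}(z,g)/L\rfloor$. On a given piece, the level is monotone under inclusion of balls. By Lemma 2, it lies between 0 and $1+t/L$.

A *scale* is a power of two $g\ge g_0$. A *cell* is a pair $(s,g)$, where $g$ is a scale and $s$ lies on a piece $Q$ with $\delta(Q)\ge10Kg$. The *mass* of a set of cells is the sum over $g$ of the length of the corresponding set of points $s$. We call a cell:

- *crowded* if another piece of size at least $\varepsilon g$ meets $B(s,Kg)$;
- *$\mu$-heavy*, for a finite measure $\mu$, if $\mu\{z\in B(s,Kg):\varepsilon g\le d(z,\Gamma)\le Kg\}\ge\varepsilon g$;
- a *drop* if $\mathrm{level}(z,g)<\mathrm{level}(z,2g)$ for some $z\in Q\cap B(s,Kg)$.

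By Lemma 4(c),
$$\text{if }(s,g)\text{ is not crowded, every point of }\Gamma\cap B(s,Kg/2)\text{ is within }\varepsilon g\text{ of }Q. \tag{2}$$

**Lemma 5.** *The crowded cells have mass $O(T)$, the $\mu$-heavy cells have mass $O(\mu(\mathcal M))$, and the drops have mass $O((1+t/L)T)$.*

*Proof.* Distinct pieces carrying cells of scale $g$ are at least $5Kg$ apart. By straightness, the cells of scale $g$ within distance $2Kg$ of any given point therefore have length at most $6Kg$.

If $Q'$ makes $(s,g)$ crowded, then $\varepsilon g\le\delta(Q')\le2Kg$ by Lemma 4(b). Moreover, $s$ is within $2Kg$ of the midpoint of $Q'$. So $Q'$ accounts for mass $O(\delta(Q'))$, which gives the first bound.

By Markov's inequality and Fubini's theorem, the heavy cells of scale $g$ have length at most
$$(6K/\varepsilon)\,\mu\{z:\varepsilon g\le d(z,\Gamma)\le Kg\}.$$
Each $z$ is counted at $O(1)$ scales, which gives the second bound.

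For the drops, fix a piece $Q$ carrying cells of scale $g$. Take a maximal family of points $z\in Q$, pairwise more than $g$ apart, with $\mathrm{level}(z,g)<\mathrm{level}(z,2g)$. The drops have length at most $6Kg$ per point of this family. The points of the family lie in disjoint arcs of $Q$ of length $g/2$. Every $z'$ on these arcs satisfies $\mathrm{level}(z',g/2)<\mathrm{level}(z',4g)$. A fixed $z'$ satisfies this for at most $3(1+t/L)$ scales. Summing over scales and pieces gives the third bound. ∎

### 4.3 Connections That Do Not Follow a Piece

Let $(x,y)$ be a connection of length $\lambda$ with $x\in\Gamma$. It is *aligned* if some piece $Q$ with $\delta(Q)\ge100K\lambda$ is within $4\varepsilon\lambda$ of both $x$ and $y$. Otherwise it is *unaligned*.

**Lemma 6.** *For an absolute constant $C_1\ge1$, the unaligned connections have total length at most $C_1(T+F_{\rm st}+\Lambda)$.*

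*Proof.* Let $U$ consist of a shortest path for each connection made by a stray request, and shortest paths between consecutive points of each final chain. Then $|U|\le F_{\rm st}+2\Lambda$. By induction on time, every accepted point lies on $\Gamma$ or is joined to it within $U$. Let $\mu$ be the length measure on $U$.

For an unaligned connection $(x,y)$, take the scale with $g\le\lambda<2g$. The points $x$ having the same scale are at least $g$ apart. Since $\lambda\le R$, Lemma 4(c) gives a piece $Q$ of size at least $\varepsilon g$ within $\varepsilon g$ of $x$. There are two cases.

1. $\delta(Q)<100K\lambda$. A given $Q$ occurs in this way at $O(1)$ scales, and for at most $1+2|Q|/g$ connections at each. These connections have total length $O(\delta(Q))$.

2. $\delta(Q)\ge100K\lambda$. Then $d(y,Q)>4\varepsilon g$. Choose an arc of $Q$ of length $g/4$ in $B(x,g/3)$. The arcs chosen at one scale are disjoint. Let $s$ be on the arc, and suppose that $(s,g)$ is not crowded. By (2), $3\varepsilon g\le d(y,\Gamma)\le2g$. So $U$ has length at least $\varepsilon g$ in $B(y,\varepsilon g)$, and $(s,g)$ is $\mu$-heavy.

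The connections in the second case therefore have total length at most 8 times the mass of the crowded and $\mu$-heavy cells. Lemmas 4 and 5 complete the proof. ∎

### 4.4 Links That Follow a Piece

Let $\sigma=(x,y)$ be an aligned link, with length $\lambda$ and piece $Q$. Let $a,b\in Q$ be nearest to $x,y$. Identify points of $Q$ with their arc-length coordinates, so that $a<b$.

We have $b-a\le(1+10\varepsilon)\lambda$ and $h(b)-h(a)\ge(1-8\varepsilon)\lambda$. The nonnegative function $1-h'$ therefore has integral at most $18\varepsilon\lambda$ over $[a,b]$. In particular, $|h(z)-(z-a)|\le18\varepsilon\lambda$ on $[a,b]$.

The *core* of $\sigma$ is the set of $s\in[a+0.4\lambda,\,a+0.6\lambda]$ such that
$$|h(z)-h(s)-(z-s)|\le\eta|z-s|\quad\text{for all }z\in[a,b]. \tag{3}$$
By the Hardy–Littlewood maximal inequality on the line, the intervals on which $1-h'$ has average greater than $\eta$ cover length at most $36\varepsilon\lambda/\eta$. So the core has length at least $\lambda/10$.

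Suppose that $z\in Q\cap B(x,5\lambda)$ precedes $a$. Then $d(x,z)\le a-z+4\varepsilon\lambda$, while straightness gives $d(y,z)\ge a-z+\lambda-20\varepsilon\lambda$. The same calculation applies after $b$. Thus, for $z\in Q\cap B(x,5\lambda)$,
$$h(z)\le12\varepsilon\lambda\ \text{ if }z\le a,\qquad h(z)\ge\lambda-12\varepsilon\lambda\ \text{ if }z\ge b. \tag{4}$$

Consider the model defining $\tau(\sigma)$. By (4), we can add to its lower root a shortest path from $x$ to $a$ and the part of $Q$ before $a$. We can extend its upper root in the same way. Hence
$$\mathrm{rank}(s,6\lambda)\ge\tau(\sigma)\quad\text{for every }s\text{ in the core}. \tag{5}$$

Let $\nu$ be the measure that puts weight $\theta(w)$ on each stray inserted point $w$, so that $\nu(\mathcal M)=\Psi_{\rm st}$. A cell is *bad* if it is crowded, $\nu$-heavy or a drop.

**Lemma 7.** *Suppose $s$ lies in the cores of an aligned link $\sigma$ of length $\lambda$ and of a later aligned link $(x',y')$ of length $\lambda'$. Then $\lambda'\le\lambda/2$, and $(s,g)$ is a bad cell for some scale $g\in[10^{-4}\lambda',7\lambda]$.*

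*Proof.* Both links have the same piece $Q$, since pieces are disjoint. For every power of two $g$ in the stated range, $(s,g)$ is a cell. Heights and chains below refer to $\sigma$.

*Step 1: the position of $x'$.* Let $a'$ be the point of $Q$ nearest to $x'$ that is used to define the later core. Then $0.4\lambda'\le|a'-s|\le0.6\lambda'$. Let $e\in\{a,b\}$ be on the same side of $s$ as $a'$, so that $0.39\lambda\le|e-s|\le0.61\lambda$. Since $x$ and $y$ were in $A$ when $x'$ arrived,
$$\lambda'\le|a'-e|+4\varepsilon(\lambda+\lambda').$$
If $a'$ were beyond $e$, we would have $|a'-e|\le0.6\lambda'-0.39\lambda$, a contradiction. So $a'\in[a,b]$ and $|a'-e|\le0.61\lambda-0.4\lambda'$. This gives $\lambda'\le0.44\lambda$, and then $h(x')\in[0.13\lambda,0.87\lambda]$.

*Step 2: a chain point far from $Q$.* The point $x'$ did not fit $\sigma$. So some chain point $w_0$ satisfies
$$d_0:=d(x',w_0)>2|h(x')-h(w_0)|,\qquad d_0\ge\lambda'.$$
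Write $f(z)=d(z,[a,b])$, and let $z_0\in[a,b]$ be nearest to $w_0$. Applying (3) to $z_0$ and $a'$ gives
$$(1-\eta)\big(d_0-f(w_0)-4\varepsilon\lambda'\big)\le|h(z_0)-h(a')|+2\eta\lambda'\le d_0/2+f(w_0)+3\eta d_0 .$$
Hence $f(w_0)\ge d_0/5$. We also have $|h(w_0)-h(s)|\le1.2d_0$.

Choose $w$ in the final chain to maximize $f(w)-|h(w)-h(s)|/40$, and put $\varphi=f(w)$. The maximum is at least $d_0/6$, so $w\ne x,y$. By (1), $w$ is within $\lambda$ of $x$ or $y$. Therefore
$$\lambda'/6\le\varphi\le1.01\lambda,\qquad|h(w)-h(s)|\le40\varphi,$$
and
$$f(z)\le\varphi+|h(z)-h(w)|/40\quad\text{for every chain point }z. \tag{6}$$

Choose $z^*\in[a,b]$ with $h(z^*)=h(w)$. By (3), $|z^*-s|\le41\varphi$ and $d(w,s)\le43\varphi$. Let $\rho$ be the power of two in $(\varphi/400,\varphi/200]$. Then $\rho\le\lambda/190$ and $\rho/4\ge10^{-4}\lambda'$. From (3),
$$|h(z)-h(w)-(z-z^*)|\le\eta|z-z^*|+\rho/100\quad\text{for }z\in[a,b]. \tag{7}$$

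Suppose that $\mathrm{rank}(z^*,\rho/4)\le\tau(\sigma)-L$. By (5), $\mathrm{rank}(z^*,7\lambda)\ge\tau(\sigma)$. So $\mathrm{level}(z^*,g)<\mathrm{level}(z^*,2g)$ for some scale $g\in[\rho/4,7\lambda]$. As $41\varphi\le Kg$, the cell $(s,g)$ is a drop, and we are done. From now on, assume that $\mathrm{rank}(z^*,\rho/4)\ge\tau(\sigma)-L+1$.

*Step 3: the piece provides bypasses.* We claim that every inserted point $w'$ with $|h(w')-h(w)|\le\rho/2$ and $\mathrm{gap}(w')\ge\rho/2$ had a $\rho$-bypass.

Let $u,v$ be its anchors, and put $\Delta=h(w')-h(u)$. Then
$$\Delta\ge19\rho\quad\text{and}\quad f(u)\le\Delta/20.$$
If $u=x$, this follows from $\Delta\ge\lambda/10$. Otherwise it follows from $\Delta\ge K\rho/2\ge125\varphi$ and (6).

Let $\bar u\in[a,b]$ be nearest to $u$. A shortest path from $u$ to $\bar u$ has heights at most $h(w')-18\rho$. By (7), $\bar u\le z^*-17\rho$. Again by (7), the arc $[a,\bar u]$ has heights less than $h(w')-\rho$, and the arc $[a,z^*]$ has heights at most $h(w')+\rho$. Define $\bar v$ from $v$ in the same way; the symmetric statements hold.

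Take a model attaining $\mathrm{rank}(z^*,\rho/4)$. Its roots are connected, contain the ends of $Q$, and meet the body. So one root contains all of $Q$ before its first point in $B(z^*,\rho/4)$, and the other contains all of $Q$ after its last such point. Call these the lower and upper roots. By straightness, the rest of the model lies in $B(z^*,\rho/2)$.

Cut off the parts of $Q$ outside $[\bar u,\bar v]$. Add the shortest paths from $\bar u$ to $u$ and from $\bar v$ to $v$, and lower the index to $\tau(\sigma)-L+1$. The resulting model crosses $[h(w')-\rho,h(w')+\rho]$.

The two added paths avoid $B(w',10\rho)$ because of their heights. The remainder is within $\rho/4$ of $[a,b]$, whereas $f(w')\ge199\rho$. Moreover, $d(w',\bar u)$ and $d(\bar u,\bar v)$ are at most $2.05D(w')$. By straightness, the model lies in $B(w',10D(w'))$. This proves (B1).

For (B2), go from $u$ to $\bar u$, along $Q$ to $a$, and then to $x$. Proceed symmetrically from $v$ to $y$. This proves the claim.

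*Step 4: stray requests were charged.* Follow the distance from $h(w)$ to the nearest height in the current chain. It falls from at least $\lambda/10$ to 0. An insertion $w'$ that lowers it from $e_1$ to $e_2$ has $\mathrm{side}(w')\ge e_1-e_2$ and $\mathrm{gap}(w')\ge2e_1$.

Consider the insertions with $e_2\le\rho/2$ and $e_1\ge\rho/4$. By Step 3, each has $\theta(w')\ge\min\{e_1-e_2,\rho\}$. Their intervals $[e_2,e_1]$ cover $[\rho/4,\rho/2]$. So their values $\theta(w')$ total at least $\rho/4$.

Each of these points satisfies $d(w',s)\le44\varphi$ and $d(w',\Gamma)\le d(w',x')\le50\varphi$. A nearest point of $\Gamma$ therefore lies in $B(s,K\rho/2)$. On the other hand, $f(w')\ge199\rho$ and (4) give $d(w',Q)\ge10\rho$. If $(s,\rho)$ is not crowded, then (2) yields $d(w',\Gamma)\ge9\rho$. In that case all these points are stray, and $(s,\rho)$ is $\nu$-heavy. ∎

**Lemma 8.** *The aligned links have total length $O\big((1+t/L)T+\Psi_{\rm st}\big)$.*

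*Proof.* Fix $s$, and let $\lambda_1,\dots,\lambda_m$ be the lengths of the aligned links whose cores contain it, in order of creation. By Lemma 7, $\lambda_{i+1}\le\lambda_i/2$, and $(s,g)$ is bad for some $g\in[10^{-4}\lambda_{i+1},7\lambda_i]$. A scale belongs to at most 18 of these intervals. Thus $m\le1+18\,|\{g:(s,g)\text{ is bad}\}|$.

Integrate this inequality over all pieces. A link of length $\lambda$ contributes at least $\lambda/10$ to the left side. Lemmas 4 and 5 bound the right side. ∎

### 4.5 The Competitive Ratio

**Theorem 2.** *There is a universal constant $C$ such that, for every graph $G$ and integer $L\ge1$, every network on $G$ admits a deterministic $\big(C(1+t_L(G)/L),\,CL\big)$-competitive real-time algorithm.*

*Proof.* By Lemma 1, it suffices to prove the corresponding bound for the selection rule CLI. Set $q=1/(2C_1)$.

If request $i$ is offered the price $\pi$, then $\pi$ times its acceptance probability equals $\min\{p_i,\pi\}$. Its expected rejection penalty is at most this quantity. Stray requests are not in $S$. Summing over requests gives
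$$\mathbb E[\text{penalties paid}]\le\mathbb E[F+\Psi/L],\qquad \mathbb E[F_{\rm st}+\Psi_{\rm st}/L]\le p(\bar S). \tag{8}$$

The connections and chains join all accepted points to $o$, with total length at most $F+2\Lambda\le3F$. Hence $\mathrm{TSP}(A)\le6F$. By Lemma 3 and (8), the expected cost of CLI is $O(\mathbb EF)$.

If $T=0$, then $F=F_{\rm st}$, and (8) finishes the proof. Otherwise, let $F_{\rm al}$ and $\Lambda_{\rm al}$ be the total lengths of the aligned connections and aligned links. Whether a connection is aligned is determined before the coin that makes it a link is tossed. Thus $\mathbb E\Lambda=q\,\mathbb EF$ and $\mathbb E\Lambda_{\rm al}=q\,\mathbb EF_{\rm al}$. By Lemma 6,
$$\mathbb EF\le\mathbb EF_{\rm st}+C_1(T+\mathbb EF_{\rm st})+\tfrac12\mathbb EF+\mathbb E\Lambda_{\rm al}/q .$$
Lemma 8 and (8) now give $\mathbb EF=O\big((1+t/L)\,\mathrm{TSP}(S)+L\,p(\bar S)\big)$. ∎

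**Theorem 3.** *For every graph $G$,*
$$\kappa(G)/6\le c_{\rm rand}(G)\le c_{\rm det}(G)\le2C\kappa(G).$$

*Proof.* For the upper bound, apply Theorem 2 with $L=\kappa(G)$.

For the lower bound, suppose that $t_L(G)\ge L^2$. By Theorem 1, any ratio $c\le L$ achievable on all networks on $G$ satisfies $c\ge(L-c)/4$. Hence
$$t_L(G)\ge L^2\quad\Longrightarrow\quad c_{\rm rand}(G)\ge L/5. \tag{9}$$
Every ratio is at least 1, so $c_{\rm rand}(G)\ge\max\{1,(\kappa(G)-1)/5\}\ge\kappa(G)/6$. ∎

## 5 Real-Time Rejection on Special Classes of Graphs

A graph is *$k$-outerplanar* if it has a plane drawing that is emptied by deleting the vertices of the outer face $k$ times. It is *series-parallel* if it has treewidth at most 2. We use the standard facts that pathwidth and outerplanarity do not increase under taking minors, and that a complete binary tree with $j$ levels has pathwidth $\Omega(j)$.

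**Corollary 1.** *For deterministic and randomized algorithms alike, the largest ratio $c(G)$ is:*

1. *$\Theta(\sqrt{\log N})$ over graphs with at most $N$ vertices;*
2. *$\Theta(\sqrt k)$ over graphs of pathwidth at most $k$;*
3. *$\Theta(k)$ over $k$-outerplanar graphs;*
4. *$O(k)$ over graphs excluding a given $k$-vertex series-parallel minor, and unbounded over all series-parallel graphs.*

*Proof.* The upper bounds use Theorem 3. The lower bounds apply (9) to $X^L_{L^2}$.

1. The graph $X^L_j$ has between $2^j+1$ and $3^j+1$ vertices.

2. The middle vertices reached through main copies alone form a complete binary tree minor with $j$ levels. Conversely, $X^L_j$ has a path decomposition of width at most $j+1$ with both terminals in every bag. To obtain it, concatenate such decompositions of the three copies and add $a,m,b$ to every bag. So $X^L_{L^2}$ has pathwidth $\Theta(L^2)$.

3. Draw the main copies above the side copy at every stage. A vertex internal to exactly $i$ nested side copies is then deleted within $i+1$ rounds. So $X^k_{k^2}$ is $k$-outerplanar.

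   Conversely, $X^L_{L^2}$ has an $X^1_L$ minor. The graph $X^1_{j+4}$ contains three internally disjoint branches between its terminals, each containing a copy of $X^1_j$ that avoids the terminals. In any plane drawing, a cycle through two of the branches encloses the copy in the third. By induction, $X^1_{4k}$ is not $k$-outerplanar. So $k$-outerplanar graphs have $\kappa\le4k$.

4. The graph $X^1_{j+1}$ arises from $X^1_j$ by adding, for each edge, a new vertex adjacent to both its ends. Every $k$-vertex series-parallel graph is a subgraph of a 2-tree on $k$ vertices, and hence of $X^1_k$. Excluding it as a minor forces $\kappa\le k$. Finally, all the graphs $X^L_j$ are series-parallel. ∎

This proof also shows why one family of diamond-like graphs is not enough. Both $X^1_k$ and $X^k_{k^2}$ have $t_1=\Theta(k)$, yet their ratios are $O(\sqrt k)$ and $\Theta(k)$ respectively.

## 6 Conclusions

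We have determined the cost of immediate yes-no decisions in the online TSP on every undirected graph, up to a constant factor and for worst-case edge lengths. It is governed by the minors $X^L_j$. On these graphs, the server must either lose a small penalty at each of many levels or risk a rare but expensive change of route.

Two questions remain. The first is whether the same guarantee can be achieved in polynomial time, since our algorithm searches for minors when it sets prices. The second is to find the optimal order of the ratio for fixed edge lengths, which can be much smaller than $\kappa(G)$.
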